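# A Sharp Factor Four between Wavelet Shrinkage and the Bayes Rule for Symmetric Unimodal Random Effects and Symmetric Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BLUPWAVE rule of Huang and Lu (2000), which applies the nonnegative garrote to wavelet coefficients, is a simple substitute for Bayes prediction in nonparametric mixed-effects models. In this article we determine what the substitution can cost. For every symmetric unimodal law of the random effect and every symmetric log-concave law of the error, the mean square error of BLUPWAVE at its best threshold is at most four times the Bayes risk. The bound is nonasymptotic and needs no moments of the effect. For each such error law with unbounded support, the constant four is sharp, while soft thresholding and the best linear predictor admit no finite constant. For these error laws, a single integral decides which thresholding rules with a monotone shrinkage factor admit one. For independent effects and normal errors of unknown variance, generalized cross-validation restricted to at most $n/2$ degrees of freedom achieves the factor four almost surely in the limit, provided that the Bayes risk tends to zero more slowly than $(\log n)^3/n$.

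**Key words and phrases.** Bayes risk, BLUPWAVE, generalized cross-validation, log-concave errors, nonnegative garrote, nonparametric mixed-effects models, unimodal priors.

## 1. Introduction

Wavelet denoising rests on a few scalar rules that are applied one coefficient at a time. Hard and soft thresholding were developed by Donoho and Johnstone (1994). Bayesian rules start instead from a prior for the coefficients at each resolution level (Chipman, Kolaczyk and McCulloch, 1997; Abramovich, Sapatinas and Silverman, 1998; Vidakovic, 1998). Huang and Lu (2000) started from the best linear unbiased predictor (BLUP) in a nonparametric mixed-effects model and arrived at a one-parameter rule, BLUPWAVE. It coincides with the nonnegative garrote (Breiman, 1995; Gao, 1998). For a coefficient $w$ and a threshold $t$, the three rules are

$$\text{Hard: } w\,I(|w|>t),\qquad \text{Soft: } w\Big(1-\frac{t}{|w|}\Big)_+,\qquad \text{BLUPWAVE: } w\Big(1-\frac{t^2}{w^2}\Big)_+ .$$

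Lu, Huang and Lin (2003) tuned BLUPWAVE by generalized cross-validation (GCV). They found it more accurate than soft thresholding in most of their experiments, and recommended it as a simple alternative to other Bayesian schemes. Their theory compares the selected threshold with the best threshold. It leaves open how the best threshold compares with the Bayes rule.

The existing optimality theory for thresholding uses other benchmarks. Donoho, Liu and MacGibbon (1990) and Donoho and Johnstone (1998) bound the ratio between the *worst-case* risk of simple rules and the minimax risk. Johnstone and Silverman (2004) obtain the same minimax rates for all thresholding rules with bounded shrinkage, so these rates do not separate the three rules above. Jiang and Zhang (2013) prove optimality at each sparse signal, relative to the best soft threshold. Thresholding has been compared numerically with the Bayes rule for particular priors (Chang, Yu and Vetterli, 2000), and Celentano and Montanari (2022) exhibit gaps between convex penalties and Bayes estimation. General empirical Bayes methods attain the Bayes risk asymptotically by estimating the whole prior or marginal density (Zhang, 2005; Jiang and Zhang, 2009). Those results assume normal errors of known variance and tail conditions on the signal, and they do not describe what a single threshold can achieve.

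In this article we show that BLUPWAVE is within a factor four of the Bayes rule at *each* symmetric unimodal prior and *each* symmetric log-concave error law. We know of no published bound of this kind, with any constant. For errors with unbounded support we show that four is sharp, and we characterize the thresholding rules with a monotone shrinkage factor that have a finite constant. For normal errors we then show that, under a growth condition on the Bayes risk, restricted GCV achieves the factor four without knowing the priors or the variance.

## 2. BLUPWAVE and the Bayes rule

Let $y=f+\epsilon$ be a noisy signal of length $n=2^{m+1}$, and let $W$ be an orthogonal discrete wavelet transform. Writing $w=Wy$ and $u=Wf$, and keeping the symbol $\epsilon$ for the transformed errors, we have

$$w_i=u_i+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The first $2^j$ entries of $u$ are fixed effects, where $j$ is the primary resolution level. Level $\ell$, for $j\le \ell\le m$, consists of the indices $2^\ell<i\le 2^{\ell+1}$. Its entries are random effects, independent of the errors. Level dependent BLUPWAVE keeps the first $2^j$ coefficients and uses a threshold $t_\ell=\sqrt{n\lambda_\ell}$ at level $\ell$.

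We first study a single coefficient $w=u+\epsilon$. Here $u$ has law $G$, and $\epsilon$ is independent of $u$ with density $h$ and variance $\sigma^2$. The Bayes risk is

$$B(G)=\inf_\Delta E\{\Delta(w)-u\}^2,$$

where $\Delta$ ranges over all Borel functions. The infimum is attained by $w-E(\epsilon\mid w)$, even when $u$ has no moments.

A *profile* is a nondecreasing function $\theta:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and is positive on $(1,\infty)$. It defines the rules and risks

$$\Delta(w,t)=w\,\theta(|w|/t),\qquad r(t,G)=E\{\Delta(w,t)-u\}^2,$$

with the conventions $\Delta(w,0)=w$ and $\Delta(w,\infty)=0$. BLUPWAVE has the profile $\theta(x)=(1-x^{-2})_+$.

## 3. The Bayes risk bound

### 3.1. The bound for one resolution level

**Assumption 1** *The law $G$ is symmetric and unimodal. That is, apart from a possible atom at zero, it has an even density that is nonincreasing on $(0,\infty)$.*

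**Assumption 2** *The error density $h$ is even and log-concave.*

Assumption 1 covers normal random effects and all centered normal scale mixtures. It also covers an atom at zero mixed with a uniform, Laplace, Student or Cauchy law, and so includes the coefficient priors of the Bayesian schemes cited above. Stephens (2017) argues for unimodality as a general assumption on effects. Assumption 2 covers normal, logistic, Laplace and uniform errors, and it is preserved by linear combinations of independent errors.

**Theorem 1** *Under Assumptions 1 and 2, there is a threshold $t\in[0,\infty]$ at which BLUPWAVE satisfies*

$$r(t,G)\le 4B(G).$$

*For each $h$ with unbounded support, no smaller constant is valid for all $G$ in Assumption 1.*

For a general profile, define

$$K=3\int_0^\infty x^2\{1-\theta(x)\}^2dx,\qquad L=\sup_{x>1}\frac{x\theta(x)}{x-1},\qquad \Gamma=\sup_G\ \inf_{0\le t\le\infty}\frac{r(t,G)}{B(G)}.$$

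The supremum is over all nondegenerate $G$ in Assumption 1, with $h$ fixed. BLUPWAVE has $K=4$ and $L=2$.

**Theorem 2** *Under Assumption 2, every profile satisfies*

$$\Gamma\le\max\{4,\ K,\ \min(L^2,\ K+3/2)\}.$$

*If $h$ has unbounded support, then also $\Gamma\ge K$. In that case $\Gamma$ is finite if and only if $K$ is finite, and $\Gamma=K$ whenever $K\ge\max(4,L^2)$.*

### 3.2. Proofs for Theorem 1 and Theorem 2

In Lemmas 1–5, Assumptions 1 and 2 hold and $G$ has a bounded, continuous, positive density $g$. The last restriction is removed afterwards. Let $p=g*h$, and define

$$V(w)=E(\epsilon\mid w),\quad U(w)=w-V(w),\quad q=\frac{Up}{w},\quad k=\frac{Vp}{w},\quad X=|\epsilon|,\quad S(x)=P(X>x).$$

The functions $U$ and $V$ are odd and continuous. The Bayes rule $U$ is nondecreasing, because a log-concave location family has monotone likelihood ratio. The function $S$ is convex and log-concave on $[0,\infty)$. We also use Khinchine's representation of symmetric unimodal laws as mixtures of centered uniform laws, and the fact that these laws are closed under convolution (Dharmadhikari and Joag-Dev, 1988).

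The proof follows the Bayes rule up to the first point $T$ at which it retains three quarters of the observation. Lemma 3 handles the range before $T$. Lemma 4 handles the range after $T$ when $T$ is large relative to the error. Lemma 5 shows that otherwise no shrinkage is needed.

**Lemma 1** *(a) On $w>0$ we have $U,V\ge0$ and $q=q_1+q_2$, where $q_1\ge 0$ is nonincreasing and $0\le q_2\le k$.*

*(b) If $\Delta$ is odd and $0\le\Delta(w)\le w$ for $w>0$, then*

$$E\{\Delta(w)-u\}^2=2\int_0^\infty\{(w-\Delta)^2q+\Delta^2k\}\,dw=2\int_0^\infty\{UV+(\Delta-U)^2\}\,p\,dw, \tag{2}$$

*and the two integrands are equal. In particular $B(G)=2\int_0^\infty UVp$.*

*(c) $B(G)\ge E\min(u^2,\epsilon^2)$.*

*Proof:* There are independent random half-widths $a,b>0$ given which $u$ and $\epsilon$ are independent and uniform on $[-a,a]$ and $[-b,b]$. The functions $p,q,k$ are the averages of their conditional versions given $(a,b)$.

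Given $(a,b)$ and $w\in(0,a+b)$, the effect is uniform on $[\max(-a,w-b),\min(a,w+b)]$. Hence the conditional version of $q/p$ is

$$\min\Big(1,\ \frac12+\frac{a-b}{2w}\Big)\ \text{ if } a\ge b,\qquad \Big(\frac12-\frac{b-a}{2w}\Big)_+\ \text{ if } a<b.$$

The conditional version of $p$ is nonincreasing. So $q$ is nonincreasing in the first case, and $q\le k$ in the second. Taking $q_1$ and $q_2$ to be the contributions of the two cases proves (a).

For (b), use the identity

$$(\Delta-u)^2=\frac uw(w-\Delta)^2+\frac\epsilon w\Delta^2-u\epsilon .$$

Given $(a,b)$, every term is bounded and $u\epsilon$ has mean zero. This gives the first equality in (2) conditionally, and Tonelli's theorem removes the conditioning. The equality of the integrands is algebra.

For (c), revealing $(a,b)$ cannot increase the Bayes risk. With $s=\min(a,b)$ and $l=\max(a,b)$, the mean variance of the uniform posterior above is

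$$\frac{s^2}3\Big(1-\frac s{2l}\Big)=\int_0^s2x\Big(1-\frac xa\Big)\Big(1-\frac xb\Big)dx=E\{\min(u^2,\epsilon^2)\mid a,b\}.\qquad\square$$

The next lemma is a standard comparison for laws with increasing hazard rate (Barlow and Proschan, 1975).

**Lemma 2** *Let $0\le x_0<x_1$ and $S(x_1)>0$. Let $Y-x_0$ be exponential with $P(Y>x_1)=S(x_1)/S(x_0)$. Then $S(x)/S(x_0)\ge P(Y>x)$ on $[x_0,x_1]$, and the reverse inequality holds on $[x_1,\infty)$. If $\varphi$ has polynomial growth, is nondecreasing on $[x_0,x_1]$ and is nonincreasing on $[x_1,\infty)$, then*

$$E\{\varphi(X)\mid X>x_0\}\ge E\varphi(Y).$$

*Proof:* The first claim compares the concave function $\log S$ with a chord. It implies that the quantile coupling places the conditioned $X$ between $Y$ and $x_1$, which gives the second claim. $\square$

**Lemma 3** *Let $0<T<\infty$, and suppose that $U(w)\le3w/4$ on $[0,T]$. Let $4\le C<\infty$, with either $C\ge\max(K,L^2)$ or $C\ge K+3/2$. Then some $t\in[0,T]$ satisfies*

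$$r(t,G)\le C\,B(G)+2\int_T^\infty (V^2-3UV)\,p\,dw. \tag{3}$$

*Proof:* Write $\Delta=\Delta(w,t)$ and $\chi=w-\Delta$, so that $\int_0^\infty\chi^2=Kt^3/3$. By (2), $CB(G)-r(t,G)=2\int_0^\infty D$, where

$$D=CUVp-\chi^2q-\Delta^2k=\{(C-1)UV-(\Delta-U)^2\}\,p .$$

We first note that

$$D(w)\ge0\quad\text{whenever } w\le T \text{ and }\Delta\le CU. \tag{4}$$

Indeed, if $\Delta\le U$, then $(\Delta-U)^2\le U^2\le3UV$. If $\Delta>U$, then $\Delta-U$ is at most both $(C-1)U$ and $V$.

We now choose $t$ so that

$$\int_0^TD\ \ge\ q_1(T)\int_T^\infty\chi^2. \tag{5}$$

Suppose first that $C\ge\max(K,L^2)$. Take $t=\max_{[0,T]}V=V(w_0)$. On $[0,T]$ we have $\Delta\le L(w-t)_+\le\sqrt C\,U$. Since $UVp=V^2q+U^2k$, this gives $D\ge(CV^2-\chi^2)q$. Together with (4) and $q\ge q_1(T)$, it yields

$$D\ge q_1(T)(CV^2-\chi^2)\quad\text{on }[0,T].$$

As $U$ is nondecreasing, $V(w)\ge t-(w_0-w)$ on $[w_0-t,w_0]\subset[0,T]$. Therefore $C\int_0^TV^2\ge Ct^3/3\ge\int_0^\infty\chi^2$, and (5) follows.

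Suppose next that $C\ge K+3/2$. Let $t$ be the largest $w\in[0,T]$ with $U(w)\le w/C$. Then (4) applies throughout $[0,T]$. On $[0,t]$ we have $D=(CwV-w^2)q$ and $V\ge w-t/C$. Hence

$$\int_0^TD\ge q_1(T)\int_0^t\{(C-1)w^2-tw\}\,dw=q_1(T)\Big(C-\frac52\Big)\frac{t^3}3 .$$

Since $\int_T^\infty\chi^2\le(K-1)t^3/3$, (5) holds again.

On $[T,\infty)$, Lemma 1(a) gives

$$\chi^2q+\Delta^2k\le\chi^2q_1(T)+(\chi^2+\Delta^2)k\le\chi^2q_1(T)+wVp.$$

Thus $D\ge(3UV-V^2)p-q_1(T)\chi^2$ there. Integrating and adding (5) proves (3). $\square$

The next two statements are unchanged when $u$, $\epsilon$ and $T$ are multiplied by a common positive constant.

**Lemma 4** *If $T>0$, $U(T)\ge3T/4$ and $S(3T/2)\le e^{-2}$, then $\int_T^\infty(V^2-3UV)\,p\le0$.*

*Proof:* Rescale so that $T=4/3$. Then $S(2)\le e^{-2}$, and $U\ge1$ on $[T,\infty)$. It suffices to show that $\int_T^\infty(3V-V^2)p\ge0$.

For $w,y>0$, put $\gamma(w,y)=g(w-y)-g(w+y)\ge0$. Then

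$$Vp=\int_0^\infty y\,h(y)\gamma(w,y)\,dy,\qquad\int_0^\infty h(y)\gamma(w,y)\,dy\le p.$$

The Cauchy–Schwarz inequality gives $V^2p\le\int_0^\infty y^2h(y)\gamma(w,y)\,dy$. Also $\int_T^\infty\gamma(w,y)\,dw=F(y)$, where $F(y)=P(|u-T|\le y)$. So it suffices to prove

$$E\{X(3-X)F(X)\}\ge0. \tag{6}$$

This is immediate if $S(2)=0$, so let $S(2)>0$. Since (6) is linear in $G$, we may take $u$ uniform on $[-a,a]$.

If $a\ge T$, then $2aF(y)=\min(a,T+y)+\min(a,y-T)$ is concave and vanishes at zero. Hence $F(y)/y$ is nonincreasing, and

$$y(3-y)F(y)\ge\tfrac13F(3)\,\varphi_0(y),\qquad\varphi_0(y)=y^2(3-y).$$

If $a<T$, then $F(y)\ge y/(2T)$ on $[T,2T]$ and $F(y)=1$ for $y\ge2T$. Hence

$$y(3-y)F(y)\ge\varphi_1(y)=y(3-y)\min(3y/8,1)\,I(y\ge4/3).$$

Both $\varphi_0$ and $\varphi_1$ are nondecreasing up to $2$ and decreasing afterwards, and both change sign at $3$. Apply Lemma 2 with $x_1=2$, and with $x_0=0$ and $x_0=4/3$ respectively. In both cases the exponential rate $\kappa$ is at least $1$, because $-\log S$ is convex and $-\log S(2)\ge2$. Thus $E\varphi_i(X)$ is at least a positive multiple of

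$$\int_0^\infty\varphi_i(y)e^{-\kappa y}dy\ \ge\ e^{-3(\kappa-1)}\int_0^\infty\varphi_i(y)e^{-y}dy.$$

The last integral equals $0$ for $i=0$, and $\frac{11}3e^{-8/3}-\frac89e^{-4/3}>0$ for $i=1$. This proves (6). $\square$

**Lemma 5** *If $T>0$, $U(T)\ge3T/4$ and $S(3T/2)>e^{-2}$, then $B(G)\ge\sigma^2/4$.*

*Proof:* Rescale so that $S(2)=e^{-2}$, which gives $T<4/3$. For $a>0$, define $z=-\log S(a)$ and

$$J(a)=\frac1{2a}\int_{T-a}^{T+a}\Big(1-\frac{4y}T\Big)h(y)\,dy,\qquad\beta(a)=\frac{\int_0^ax(1-x/a)S(x)\,dx}{\int_0^\infty xS(x)\,dx},\qquad M(a)=\frac{1-S(a)}{2a}.$$

The function $M$ is nonincreasing. Averaging over the half-width $a$ of $u$ and using Lemma 1(c), we get

$$EJ(a)=p(T)\{1-4V(T)/T\}\ge0,\qquad\sigma^2E\beta(a)=E\min(u^2,\epsilon^2)\le B(G).$$

It therefore suffices to prove that

$$J(a)\le M(2)\{4\beta(a)-1\}\qquad\text{for every }a>0. \tag{7}$$

*Step 1: lower bounds for $\beta$.* For $0\le s\le1$, the inequality $\beta(a)\ge(1-s)/2$ is equivalent to

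$$\int_0^1x(1+s-2x)S(ax)\,dx-(1-s)\int_1^\infty xS(ax)\,dx\ge0. \tag{8}$$

By convexity, $S(ax)=e^{-z}+\int(1-x/v)_+\,\pi(dv)$ on $[0,1]$, for a measure $\pi$ on $(0,1]$ of mass $1-e^{-z}$. For each $v$,

$$6\int_0^1x(1+s-2x)(1-x/v)_+dx=sv+v(1-v)(v-s)\ge sv-s^2/4.$$

If $z=\infty$, taking $s=0$ shows that $\beta(a)\ge1/2$. If $z<\infty$, Lemma 2 gives

$$\int v\,d\pi\ge2\Big(\frac{1-e^{-z}}z-e^{-z}\Big),\qquad\int_1^\infty xS(ax)\,dx\le e^{-z}\,\frac{z+1}{z^2}.$$

The left side of (8) is then at least $e^{-z}Q(z,s)$, where

$$Q(z,s)=(e^z-1)\Big(\frac s{3z}-\frac{s^2}{24}\Big)-\frac{1-s}6-(1-s)\frac{z+1}{z^2}.$$

Since $Q(2,1/2)=\{7(e^2-1)-44\}/96>0$, we have $\beta(2)\ge1/4$. Now $\sigma^2\beta(a)=\int_0^1E\min(a^2x^2,\epsilon^2)\,dx$, so $\beta(a)$ is nondecreasing and $\beta(a)/a^2$ is nonincreasing. Therefore

$$\beta(a)\ge\min(a,2)^2/16. \tag{9}$$

For $2\le z<\infty$, take $s=(8z-1)/\{4(e^z-1)\}\le1$. We claim that $1-s\le z/4$, that is, $(4-z)(e^z-1)\le8z-1$.

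- On $[2,5/2]$, the power series bounds the left side by the convex function $4z+z^2+z^3/6$, which is below $8z-1$ at both endpoints.
- For $z\ge5/2$, the claim follows from $(4-z)e^z\le e^3$.

Consequently

$$Q(z,s)\ge\frac14-\frac1{3z}-\frac{s(8z-17)}{96}\ge\frac1{12}-\frac{z(z-2)}{6(e^z-1)}\ge0,$$

where the last step uses $(e^z-1)/z\ge1+z/2+z^2/6\ge2(z-2)$. Thus

$$4\beta(a)-1\ge1-\frac{8z-1}{2(e^z-1)}\qquad\text{for }2\le z<\infty. \tag{10}$$

*Step 2: the case $a\le T$.* We show that $J(a)\le-M(3T/2)$, which is at most $-M(2)$ and so implies (7). Put $Y=X/T$, $\alpha=a/T$ and $\mu=P(Y\le3/2)$. The claim reads

$$A:=E(4Y-1;\ |Y-1|\le\alpha)\ge4\alpha\mu/3.$$

Let $\zeta=S(3T/2)^{1/3}>1/2$, so that $\mu=1-\zeta^3$. By Lemma 2,

$$P(1<Y\le3/2)\ge\zeta^2-\zeta^3\ge\mu/7,\qquad P(3/2<Y\le2)\ge\zeta^3-\zeta^4\ge\mu/14.$$

The density of $Y$ is nonincreasing. For $\alpha\le1/2$, pairing the points $1-x$ and $1+x$ gives

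$$A\ge6P(1<Y\le1+\alpha)\ge12\alpha\mu/7\ge4\alpha\mu/3.$$

For $\alpha>1/2$, monotonicity of the density gives $E(4Y-1;\ Y<1-\alpha)\le0$. By Lemma 2, the law of $Y$ given $Y\le3/2$ stochastically dominates an exponential law of rate $4/3$ conditioned on $[0,3/2]$. The mean of the latter is $3/4-3/\{2(e^2-1)\}>1/2$. Hence $E(4Y-1;\ Y\le3/2)\ge\mu$, and

$$A\ge\mu+5(2\alpha-1)\mu/14\ge(2+2\alpha)\mu/3\ge4\alpha\mu/3.$$

*Step 3: the case $a>T$.* If $z=\infty$, then $a>2$, $J(a)\le M(a)\le M(2)$ and $\beta(a)\ge1/2$, so (7) holds.

Let $z<\infty$. Symmetry of $h$ gives $-4aJ(a)\ge E\varphi(X)$, where

$$\varphi(y)=-2I(y\le a-T)+\{4\min(y,a)/T-1\}\,I(a-T<y\le a+T).$$

Apply Lemma 2 with $x_0=0$ and $x_1=a$, and put $\tau=zT/a<z$. We obtain

$$J(a)\le M(a)\Big\{1-\frac N{2(e^z-1)}\Big\},\qquad N=\frac1\tau\int_0^\tau(8z\cosh x+2\tau\sinh x-4xe^x)\,dx. \tag{11}$$

The integrand equals

$$8z+2\tau x-4x-4x^2+(8z-4x)(\cosh x-1)+(2\tau-4x)(\sinh x-x).$$

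Since $x\le\tau<z$ and $0\le\sinh x-x\le\cosh x-1$, the last two terms sum to at least $(8z-6x)x^2/2$. Therefore

$$N\ge8z-2\tau+(4z-1)\tau^2/3-3\tau^3/4. \tag{12}$$

Suppose that $a\ge2$. Then $z\ge2$ and $\tau\le2z/3$, so (12) gives $N\ge8z-2\tau+\tau^2\ge8z-1$. By (10) and (11), $J(a)\le M(a)\{4\beta(a)-1\}$. This implies (7), since $4\beta(a)\ge1$ and $M(a)\le M(2)$.

Suppose that $a<2$. Then $z\le a$ by Lemma 2. Using $z\ge\tau$ in (12) gives

$$N\ge8z-\big(2\tau+\tau^2/3-7\tau^3/12\big).$$

The cubic in parentheses is at most $2z+z^2/3$, and its maximum over $\tau\ge0$ is $1.88\ldots<2$.

If $z\le2/3$, then $N\ge5.7z\ge4(e^z-1)$. So $J(a)\le-M(a)\le-M(2)$, and (7) holds.

If $2/3<z\le a$, then $N\ge8z-2$, and (11) gives $-4aJ(a)\ge8ze^{-z}-2$. This function of $z$ is concave on $[0,2]$, and its values at $2/3$, $3/2$ and $2$ exceed $0.73$, $0.67$ and $0.16$. It is therefore at least $\min(2/3,\ 2.11-z)$. On the other hand, (9) and the maximization of two cubics give

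$$4aM(2)\{1-4\beta(a)\}\le(1-e^{-2})\,a\,(1-a^2/4)\le\min(2/3,\ 2.11-a).$$

Since $z\le a$, (7) follows in this last case. $\square$

**Proof for Theorem 2:** *Upper bound.* We may assume that $K<\infty$. Let $C$ be as in Lemma 3, and suppose first that $G$ has a bounded, continuous, positive density. There are three cases.

- If $B(G)\ge\sigma^2/4$, take $t=0$, which has risk $\sigma^2$.
- If $U(w)<3w/4$ for all $w>0$, take $t=\infty$. By (2), its risk is $2\int_0^\infty wUp\le8\int_0^\infty UVp=4B(G)$.
- Otherwise let $T=\inf\{w>0:U(w)\ge3w/4\}$. By Lemma 5, every point $w$ of this set satisfies $S(3w/2)\le e^{-2}$. So $T>0$, and by continuity $T$ satisfies the hypotheses of Lemmas 3 and 4. Together they give $r(t,G)\le CB(G)$ for some $t\le T$.

For general $G$, let $G_i$ be the law of $u+Z/i$, with $Z$ an independent standard normal variable. Choose $t_i$ with $r(t_i,G_i)\le CB(G_i)$, and pass to a subsequence along which $t_i\to t\in[0,\infty]$. The profile has at most countably many discontinuities and tends to one at infinity, and $w$ has a density. Thus $\Delta(w+Z/i,t_i)\to\Delta(w,t)$ a.s., and Fatou's lemma gives $r(t,G)\le\liminf r(t_i,G_i)$.

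Moreover, $B(G)$ is the infimum of $E\{\epsilon-\varphi(w)\}^2$ over bounded continuous $\varphi$. So $\limsup B(G_i)\le B(G)$, and hence $r(t,G)\le CB(G)$.

*Lower bound.* Let $\tau\to\infty$ and put $\alpha=S(\tau)>0$. By log-concavity there is $c>0$ such that, for large $\tau$, we have $\alpha\le e^{-c\tau}$ and $S(x)\le\alpha e^{-c(x-\tau)}$ for $x\ge\tau$. Let $G_\tau$ have density $\alpha$ on $[-\tau^2,\tau^2]$, with its remaining mass at zero.

Consider a rule with residual $\chi=w-\Delta$. By Minkowski's inequality, the square root of the risk contributed by the uniform part of $G_\tau$ differs from

$$\Big\{\alpha\int\chi(x)^2P(|x-\epsilon|\le\tau^2)\,dx\Big\}^{1/2} \tag{13}$$

by at most $(2\alpha\tau^2\sigma^2)^{1/2}=o\{(\alpha\tau^3)^{1/2}\}$. For hard thresholding at $\tau$, the atom contributes $O(\alpha\tau^2)$. Therefore

$$B(G_\tau)\le\{1+o(1)\}\,2\alpha\tau^3/3. \tag{14}$$

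Fix $\kappa\in(0,1)$. The probability in (13) tends to one uniformly on $|x|\le\tau^2/2$. We bound $r(t,G_\tau)$ uniformly on three ranges of $t$.

- If $t\le\kappa^2\tau$, the atom contributes at least $\frac12\{\kappa\tau\,\theta(1/\kappa)\}^2S(\kappa\tau)$. As $S(\kappa\tau)\ge\alpha^\kappa$, this is of larger order than $\alpha\tau^3$.
- If $\kappa^2\tau<t\le\tau^{3/2}$, then $\int_0^{\tau^2/2}\chi^2\ge\kappa^6\tau^3\int_0^{\sqrt\tau/2}x^2\{1-\theta(x)\}^2dx$.
- If $t>\tau^{3/2}$, then $\int_0^{\tau^2/2}\chi^2\ge\tau^{9/2}/3$.

Together with (14), these bounds give $\Gamma\ge\kappa^6K$, also when $K=\infty$. Now let $\kappa\to1$. $\square$

**Proof for Theorem 1:** Take $K=4$ and $L=2$ in the preceding proof, which produces a threshold satisfying the bound. $\square$

### 3.3. Level dependent thresholding

We return to model (1) and measure risk by the expected sum of squared errors of the random effects. Theorem 1 involves only marginal laws, so it tolerates dependence.

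**Corollary 1** *(a) Suppose that each random effect has a law satisfying Assumption 1, and that the errors within each level have a common law satisfying Assumption 2. Dependence within $u$ and within $\epsilon$ is arbitrary. With suitable level dependent thresholds, BLUPWAVE has at most four times the risk of any estimator that applies one Borel function to all coefficients of each level.*

*(b) Suppose further that the effects are independent and identically distributed within each level, and independent across levels. Suppose also that $\epsilon$ is jointly normal, and that its correlation matrix has smallest eigenvalue $\kappa>0$. Then the risk of BLUPWAVE is at most $4\kappa^{-3/2}$ times that of any function of the whole data vector.*

*Proof:* For (a), apply Theorem 1 to the average of the laws of the effects in each level.

For (b), write $B(G;\sigma)$ for the Bayes risk under $N(0,\sigma^2)$ errors. The error vector is the sum of two independent normal vectors, the first having independent entries with variances $\kappa\sigma_i^2$. Revealing the second shows that every estimator has risk at least $\sum_iB(G_i;\sqrt\kappa\,\sigma_i)$, where $G_i$ is the law of $u_i$. By unimodality, the law $G'$ of $\sqrt\kappa\,u$ satisfies $G'\le\kappa^{-1/2}G$ as measures. Hence

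$$B(G;\sigma)=\kappa^{-1}B(G';\sqrt\kappa\,\sigma)\le\kappa^{-3/2}B(G;\sqrt\kappa\,\sigma).\qquad\square$$

### 3.4. GCV selection for the thresholds and for the wavelet basis

For $\Lambda=(\lambda_j,\dots,\lambda_m)$, the score of Lu, Huang and Lin (2003) is

$$GCV_n(\Lambda)=\frac{n^{-1}\|\hat u_\Lambda-w\|^2}{\{1-\nu_n(\Lambda)\}^2},\qquad\nu_n(\Lambda)=\frac1n\sum_{i=1}^n\frac{\partial\hat u_{\Lambda,i}}{\partial w_i}.$$

It degenerates at $\Lambda=0$. We minimize it over $\Lambda\in[0,1]^{m-j+1}$ subject to $\nu_n(\Lambda)\le1/2$. We also minimize over a nonrandom library of at most $n$ orthogonal transforms that contains $W$, such as wavelets with different numbers of vanishing moments. Zero thresholds are allowed, so the search includes raising the primary resolution level.

The feasible set is compact and the score is lower semicontinuous on it. Let $\hat f$ be the reconstruction at a minimizer, or zero if the set is empty, and put $R_n=n^{-1}\|\hat f-f\|^2$.

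**Assumption 3** *The errors are iid $N(0,\sigma^2)$, with $\sigma>0$ fixed and unknown. In the basis $W$ the random effects are independent, and those at level $\ell$ have a common law $G_\ell$ satisfying Assumption 1. Both $j$ and $G_\ell$ may depend on $n$. The quantity*

$$B_n=\frac1n\Big\{2^j\sigma^2+\sum_{\ell=j}^m2^\ell B(G_\ell)\Big\}$$

*satisfies $B_n\to0$ and $nB_n/(\log n)^3\to\infty$.*

Here $B_n$ is the mean square error of the Bayes predictor that knows $W$, $\sigma$ and every $G_\ell$, with a flat prior on the fixed effects.

**Theorem 3** *Under Assumption 3,*

$$\limsup_{n\to\infty}\frac{R_n}{B_n}\le4\quad a.s.$$

The passage from a fixed threshold to GCV follows the usual pattern of uniform approximation of the score (Li, 1987). Jansen, Malfait and Bultheel (1997) treat its expected value for soft thresholding. We give the argument in full, because the consistency theorem of Lu, Huang and Lin assumes diverging thresholds, whereas ours may be bounded or zero.

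### 3.5. Proof for Theorem 3

Rescale so that $\sigma=1$. For large $n$, the search interval for each threshold contains $[0,3\sqrt{\log n}]$ and is contained in $[0,n]$. The letter $c$ denotes absolute constants.

**Lemma 6** *For standard normal errors, every $G$ in Assumption 1 and every $\bar t>0$, some $t\le\bar t$ gives BLUPWAVE the risk bound*

$$r(t,G)\le4B(G)+2\int_{\bar t}^\infty w^2e^{-9w^2/32}dw.$$

*Proof:* Follow the proof of Theorem 2, starting with a smooth $G$. It already gives $t\le\bar t$ unless $U(w)\le3w/4$ throughout $[0,\bar t]$. In that case, apply Lemma 3 with $T=\bar t$.

The integrand in (3) is at most $w^2p\,I(V>3w/4)$. As in Jiang and Zhang (2009), Jensen's inequality gives

$$e^{V^2/2}\le E(e^{\epsilon^2/2}\mid w)=\frac1{\sqrt{2\pi}\,p}.$$

So $p\le e^{-9w^2/32}$ wherever $V>3w/4$. The limiting argument for general $G$ preserves the bound. $\square$

For the next two lemmas, fix a basis and an arbitrary vector $u$. Put $e_i=\hat u_{\Lambda,i}-u_i$, and define

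$$Z_1=\sum e_i^2,\qquad Z_2=\sum\epsilon_ie_i,\qquad Z_3=n\nu_n,\qquad\rho=EZ_1,\qquad d=EZ_2=EZ_3.$$

The last equality is Stein's (1981) identity. The fixed effects are treated as having threshold zero. The slope of BLUPWAVE lies in $[1,2]$ on $|w|>t$ and vanishes elsewhere, so $0\le Z_3\le2n$.

**Lemma 7** *Let $v=d/n$. For large $n$, we have $d\le6\rho\log n+1$ and*

$$\frac{d^2}n\le\rho\,\min\Big\{4\sqrt v,\ 1-\frac{(1-v)_+^3}2\Big\}. \tag{15}$$

*Proof:* Let $A_i$ be the event that $|w_i|$ exceeds its threshold, and put $P_i=P(A_i)$. Then $\sum P_i\le d$. Let $\tilde\epsilon_i$ equal $\epsilon_i$ on $A_i$ and $E(\epsilon_i\mid A_i^c)$ off $A_i$. Since $e_i$ is constant off $A_i$, we have $d=\sum E\tilde\epsilon_ie_i$, and so

$$d^2\le\rho\sum E\tilde\epsilon_i^2.$$

We have $E\tilde\epsilon_i^2\le E(\epsilon_i^2;A_i)+2P_i$. For $P_i>1/2$ this follows from $E\tilde\epsilon_i^2\le1$, and otherwise from $\{E(\epsilon_i;A_i)\}^2\le P_i$. The bound $E(\epsilon_i^2;A_i)\le4P_i\log n+1/n$ then gives $d^2\le\rho(5d\log n+1)$, and hence the first claim. The bound $E(\epsilon_i^2;A_i)\le\sqrt{3P_i}$ gives the first term in (15).

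Finally, the normal density is at most $(2\pi)^{-1/2}$. Therefore

$$1-E\tilde\epsilon_i^2=E\{(\epsilon_i-\tilde\epsilon_i)^2;A_i^c\}\ge\frac\pi6(1-P_i)^3.$$

Jensen's inequality gives the second term in (15). $\square$

**Lemma 8** *Put $\mathcal E=\sqrt{\rho\log^3n}+\log^3n$. For large $n$, with probability at least $1-n^{-3}$,*

$$|Z_1-\rho|+|Z_2-d|+|Z_3-d|\le c\,\mathcal E,\qquad|Z_3-d|\le c\sqrt n\log n,$$

*simultaneously for all level dependent thresholds in $[0,n]$.*

*Proof:* A grid of mesh $n^{-3}$ for the thresholds has at most $\exp(c\log^2n)$ points. At each point we use deviation inequalities whose exponent is a large multiple of $\log^2n$.

Write $e_i=b_i+\xi_i$ with $b_i=Ee_i$. Each $\xi_i$ is a centered $2$-Lipschitz function of $\epsilon_i$, so $|\xi_i|\le2|\epsilon_i|+2$. Gaussian concentration bounds $|\sum b_i\xi_i|$ and $|\sum b_i\epsilon_i|$ by $c\sqrt\rho\log n$.

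Truncate $\xi_i^2$ and $\epsilon_i\xi_i$ to the event $|\epsilon_i|\le4\sqrt{\log n}$. With probability $1-O(n^{-7})$ this changes no term, and it changes each sum of means by at most one. The truncated terms are bounded by $c\log n$ and have total variance at most $c\rho\log n$. Bernstein's inequality now gives the bounds for $Z_1$ and $Z_2$ on the grid. They extend to all thresholds because $|\partial\Delta/\partial t|\le2$.

For $Z_3$, the slope equals

$$\min(1,t^2/w^2)+2I(|w|>t)-1.$$

The first term increases in $t$ and the second decreases. Evaluating them at opposite ends of a grid interval gives bounded upper and lower brackets for the slope. The means of the brackets differ by at most $cn^{-3}$, because $w_i$ has density at most one and $\int\min(1,t^2/w^2)\,dw=4t$. Bernstein's inequality for the brackets gives

$$|Z_3-d|\le c(\sqrt d\log n+\log^2n).$$

Both claims for $Z_3$ follow, using Lemma 7 and $d\le2n$. $\square$

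**Proof for Theorem 3:** Condition on $f$, and apply Lemma 8 in every basis of the library. We may also assume that $|\,\|\epsilon\|^2/n-1|\le c\sqrt{\log n/n}$. The exceptional probability is $O(n^{-2})$.

Since $\|\hat u_\Lambda-w\|^2=\|\epsilon\|^2+Z_1-2Z_2$, we have

$$(1-\nu_n)^2\{nGCV_n-\|\epsilon\|^2\}=Z_1-2Z_2+\frac{\|\epsilon\|^2}n\Big(2Z_3-\frac{Z_3^2}n\Big)=\rho-\frac{d^2}n+O(\mathcal E), \tag{16}$$

uniformly over thresholds and bases. Here we used $Z_3\sqrt{\log n/n}\le\sqrt{2Z_3\log n}=O(\mathcal E)$. The term $\|\epsilon\|^2$ is the same in every basis.

In the basis $W$, choose nonrandom thresholds by Lemma 6 with $\bar t=3\sqrt{\log n}$. Their conditional risk $\rho^0$ is a sum of independent functions of the effects. Each term lies in $[0,2+18\log n]$, and $E\rho^0\le4nB_n+1$. By Bernstein's inequality and Assumption 3,

$$\rho^0\le\{4+o(1)\}nB_n$$

with probability $1-O(n^{-2})$. In particular $\rho^0=o(n)$. Inequality (15) gives $v^{3/2}\le4\rho/n$, so these thresholds have $\nu_n\to0$ and are feasible. By (16), the minimizer of the score therefore satisfies

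$$\rho-d^2/n\le\{4+o(1)\}nB_n+c\,\mathcal E. \tag{17}$$

At the minimizer, feasibility and Lemma 8 give $v\le0.51$, so $d^2/n\le0.95\rho$ by (15). Then (17) implies that $\rho=O(nB_n)=o(n)$ and $\mathcal E=o(nB_n)$. A second use of (15) gives $v\to0$ and $d^2/n=o(\rho)$. Returning to (17), we find

$$nR_n=Z_1\le\rho+c\,\mathcal E\le\{4+o(1)\}nB_n.$$

The Borel–Cantelli lemma completes the proof. $\square$

## 4. Examples and discussions

### 4.1. Comparison of shrinkage rules

Theorem 2 gives the exact value of $\Gamma$ for several standard rules. They include SCAD (Fan and Li, 2001) and firm thresholding (Gao and Bruce, 1997).

*Table 1: The worst ratio to the Bayes risk over symmetric unimodal priors, for any symmetric log-concave error with unbounded support.*

| Rule | $K$ | $L$ | $\Gamma$ |
|---|---|---|---|
| BLUPWAVE | $4$ | $2$ | $4$ |
| Soft thresholding | $\infty$ | $1$ | $\infty$ |
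| $\theta=(1-x^{-s})_+$, $1\le s\le3/2$ | $\infty$ | $s$ | $\infty$ |
| $\theta=(1-x^{-s})_+$, $3/2<s\le2$ | $2s/(2s-3)$ | $s$ | $2s/(2s-3)$ |
| SCAD with parameter $a>2$ | $a+2$ | $a/(a-1)$ | $a+2$ |
| Firm with upper threshold $at$, $a\ge4$ | $a$ | $a/(a-1)$ | $a$ |
| Hard thresholding | $1$ | $\infty$ | at most $4$ |

The usual SCAD parameter $a=3.7$ has $\Gamma=5.7$. The best linear predictor has no finite constant: at $G_\tau$ its risk $\sigma^2Eu^2/(\sigma^2+Eu^2)$ is of order $\alpha\tau^6$, against the bound of order $\alpha\tau^3$ in (14).

The priors $G_\tau$ are sparse, and most of their nonzero effects are far above the threshold. Soft thresholding pays a bias of size $t$ on each such effect. BLUPWAVE pays $t^2/|w|$, which is square integrable. This agrees with Tables 1 and 2 of Lu, Huang and Lin (2003). For Blocks with $n=8192$, the ratio of the BLUPWAVE error to the soft thresholding error falls from $0.79$ to $0.64$ as the signal to noise ratio rises from $3$ to $10$. Their test signals are deterministic, so these figures only illustrate the mechanism.

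### 4.2. The role of the assumptions

Unimodality of the effect cannot be dropped. Take normal errors and $u=\pm a$ with equal probabilities, and let $a\to\infty$. The Bayes risk tends to zero. The risk of BLUPWAVE stays away from zero, through its variance when $t\le a/2$ and through its bias when $t>a/2$.

Log-concavity of the error cannot be weakened to unimodality. Let $u$ be standard normal, let the error law be $(1-\alpha)N(0,\alpha)+\alpha N(0,\alpha^{-2})$, and let $\alpha\to0$. The rule $wI(|w|\le\alpha^{-1/4})$ has risk tending to zero. The risk of BLUPWAVE diverges for $t\le1$. For $t>1$ it is at least $E(u^2;|w|\le1)$, which stays away from zero.

## 5. Concluding discussion

The Gauss–Markov theorem compares the BLUP with linear predictors under moment assumptions. Theorem 1 compares BLUPWAVE with all predictors under shape assumptions. For symmetric unimodal effects and symmetric log-concave errors, one number per resolution level replaces knowledge of both distributions, at a cost of at most a factor four against the best term-by-term rule. Under Assumption 3, restricted GCV achieves the same factor asymptotically against the full Bayes predictor.

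We have not found the exact value of $\Gamma$ for profiles with $K<\max(4,L^2)$, or for errors with bounded support. In particular, we do not claim that BLUPWAVE has the smallest constant among thresholding rules. Theorem 3 is confined to normal errors, and it concerns a global minimizer of the restricted score, which coordinatewise descent need not find.
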